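# Optimum Reduced-Dimension Detection of One User in the Near–Far Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the smallest bit error rate that one user of fixed power can obtain from $M$ correlators, over all correlating signals and all detectors. The system is synchronous and has $N$ BPSK interferers with known gains. On average $K$ of them are active, each has signal-to-noise ratio (SNR) of order $N/M$, and $\log N\ll M\ll K$. We find the asymptotically exact error rate for orthogonal interferers, and for Gaussian random spreading at every load $\beta<1$. It equals that of a linear MMSE receiver facing fictitious interferers, whose powers are set by the Fisher information of a wrapped Gaussian and by an optimal sharing of the correlators. For any other well-conditioned signature set we obtain upper and lower bounds of the same form. The optimum is attained by aligning groups of interferers on a lattice and removing them by modulo reduction, without identifying any of them. With random spreading and equal interferer gains, the optimum multiuser efficiency rises from the decorrelator value $1-\beta$ to one as $M$ crosses the scale $N/\mathrm{SNR}$.

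## I. Introduction

The basic performance measure in multiuser detection (MUD) is the bit error rate of a given user, or equivalently its multiuser efficiency [1]. Two extremes are well understood. A linear detector needs one correlator per desired user. Against strong interferers with random spreading at load $\beta<1$, its efficiency is $1-\beta$ [2]. The optimum detector uses a matched-filter (MF) bank with one correlator for every user in the system, and its efficiency tends to one at high SNR [3], [4]. Reduced-rank linear receivers [5] cannot beat the linear MMSE detector. Group detectors [6] lie between the extremes, but spend a correlator on each interferer that they treat nonlinearly.

Xie, Eldar and Goldsmith [7], [8] asked how few correlators can match the MF bank. Their reduced-dimension receiver (RD-MUD) correlates with linear combinations of biorthogonal waveforms and then recovers all active users by compressed sensing. They give sufficient conditions for two particular detectors. Their random front-end amplifies the noise by $N/M$, an effect known as noise folding [9]. Their results leave open what the best front-end and detector can do with a given number of correlators.

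We answer this question for the bit error rate of one user of fixed power among strong interferers. We assume known gains, interferer SNRs of order $N/M$, and $\log N\ll M\ll K$. There are then fewer correlators than active users, and the interfering symbols cannot be recovered. Nevertheless, single-user performance can be approached. Theorem 1 bounds the minimum error rate for every well-conditioned signature set and is exact for orthogonal interferers. Theorem 2 gives the exact answer for Gaussian random spreading with $\beta<1$. To our knowledge, no matching bounds between the linear receiver and the MF bank were previously known.

Our receiver uses an idea from integer forcing [10], compute-and-forward [11] and lattice interference alignment [12]: an integer combination of interferers can be handled as a single lattice point. Integer forcing recovers a full-rank set of such combinations. We use $o(N)$ of them, and the transmitters are unchanged.

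The main work is the converse, which must cover front-ends with no arithmetic structure. The closest tools are the variational formula for Fisher information of Ball, Barthe and Naor [13] and its application to projections of i.i.d. vectors by Bubeck and Ganguly [14]. Their bounds depend on a spectral gap, which is exponentially small in the SNR for a noisy BPSK symbol. We keep their principle of subtracting from the score a variable with zero conditional mean. We build such variables by changing one symbol and shifting the noise to hide the change, which yields sharp constants.

Section II gives the model. Sections III and IV describe the front-end and the detector. Section V states the results, Section VI evaluates them, and Section VII concludes. The appendices contain the proofs.

## II. System Model

We identify waveforms with vectors in $\mathbb R^L$ and normalize the noise variance to one. User $0$ is the desired user, and the received signal is

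$$y=r_0b_0s_0+\sum_{n=1}^N r_nb_ns_n+w,\qquad w\sim\mathcal N(0,I).\tag{1}$$

The signatures $s_n$ and the gains $r_n>0$ are known. Let $S=[s_1,\dots,s_N]$ and $G=S^\top S$.

The symbols and the noise are independent. The bit $b_0$ is uniform on $\{\pm1\}$. Each interferer is active with probability $p=K/N$. It sends a uniform $b_n\in\{\pm1\}$ if active, and $b_n=0$ otherwise. We treat two cases together: sparse activity, with $p\le1/2$ and symbol spacing $\Delta=1$, and full activity, with $p=1$ and $\Delta=2$. Define

$$a_n\triangleq\Delta r_n/2 .$$

In both cases $r_nb_n/a_n\equiv\Delta-1\pmod 2$. Also, $r_nb_n$ has two values at distance $2a_n$ that each have probability at least $p/2$.

A front-end computes $\langle h,y\rangle$ for $M$ real correlating signals $h$. These may depend arbitrarily on the signatures and gains, but not on $y$. Its output is equivalent to $Py$, where $P$ is an orthogonal projection of rank at most $M$. Let $P_e^*(M)$ be the infimum of $\Pr(\hat b_0\ne b_0)$ over all front-ends and detectors. Write $Q$ and $\varphi$ for the standard Gaussian tail function and density. For a unit-energy signature, an error rate $Q(r_0\sqrt\eta)$ corresponds to *multiuser efficiency* $\eta$.

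We let $N\to\infty$, write $\rho\triangleq N/M$, and assume the following for a fixed $\kappa\ge1$.

- **(A1)** $M/\log N\to\infty$ and $K/M\to\infty$.
- **(A2)** $r_0$ is fixed, and $\rho/\kappa\le a_n^2\le\kappa\rho$ for $1\le n\le N$.
- **(A3)** $\|s_0\|\le2$ and $\kappa^{-1}I\preceq G\preceq\kappa I$.

Under these assumptions any front-end conveys at most $\frac M2\log(1+4\kappa^2K/M)=o(K)$ nats about the interfering symbols. Their entropy is at least $K\log2$.

## III. Aligned Front-End

As in [7], we use the biorthogonal waveforms $\hat s_n=\sum_l[G^{-1}]_{nl}s_l$, which satisfy $\langle\hat s_n,s_l\rangle=\delta_{nl}$. The first correlating signal $h_0$ is the decorrelator, namely the component of $s_0$ orthogonal to all interferers. For the others, choose at most $M-1$ disjoint groups $\mathcal B_m$ of interferers and set

$$h_m=\sum_{n\in\mathcal B_m}\hat s_n/a_n .\tag{2}$$

The coefficient matrix of [7] thus has at most one nonzero entry in each column. Columns in the same group are parallel, so its coherence is as large as possible.

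The outputs $y_m=\langle h_m,y\rangle$, $m\ge1$, satisfy

$$y_m-(\Delta-1)|\mathcal B_m|\equiv\langle h_m,\,r_0b_0s_0+w\rangle\pmod2 .\tag{3}$$

Reduction modulo $2$ therefore removes all interference. The price is that the noise wraps around, and this happens more often in larger groups.

## IV. Modulo Detector

### A. The wrapped Gaussian

For $\xi\sim\mathcal N(0,1)$ and $0<t<\infty$, define

$$J(t)\triangleq\mathbb E\Big[\big(\mathbb E[\xi\mid\xi\bmod2\sqrt t\,]\big)^2\Big],\qquad u(t)\triangleq\frac{J(t)}{1-J(t)} .\tag{4}$$

Thus $J(t)$ is the Fisher information about $\theta$ in $(\theta+\xi)\bmod2\sqrt t$. We set $J(0)=0$ and $J(\infty)=1$.

### B. Decision rule

Let $w_m=\langle h_m,w\rangle$, and define the periodic function

$$\psi_m(z)=\frac{\mathbb E[w_m\mid w_m\equiv z\bmod 2]}{J(\|h_m\|^{-2})}.$$

For weights $c_m$ specified in Appendix B, the detector outputs the sign of

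$$\Lambda=y_0+\sum_{m\ge1}c_m\,\psi_m\big(y_m-(\Delta-1)|\mathcal B_m|\big).\tag{5}$$

This takes $O(M)$ arithmetic operations and scalar function evaluations per bit. By (3), $\Lambda$ does not depend on the interfering symbols.

### C. Sharing the correlators

When $G=\lambda I$, a group with noise variance $1/t$ satisfies $\sum_{n\in\mathcal B_m}t/(\lambda a_n^2)=1$. We may then regard $t/(\lambda a_n^2)$ as the share of a correlator used by interferer $n$. This motivates the following definitions for general $G$, $\lambda>0$ and an *allocation* $\mathbf t\in[0,\infty]^N$:

$$V_\lambda(\mathbf t)\triangleq\min_{d\in\mathbb R^N}\Big\{\|s_0-Sd\|^2+\lambda\sum_nu(t_n)d_n^2\Big\},\tag{6}$$

$$\eta_\lambda(M)\triangleq\max\Big\{V_\lambda(\mathbf t):\ \sum_n\frac{t_n}{\lambda a_n^2}\le M\Big\}.\tag{7}$$

In (6), $t_n=\infty$ forces $d_n=0$. For positive $t_n$, the matrix inversion lemma gives

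$$V_\lambda(\mathbf t)=s_0^\top\Big(I+\sum_n\frac{s_ns_n^\top}{\lambda u(t_n)}\Big)^{-1}s_0 .$$

This is the efficiency of a linear MMSE receiver when interferer $n$ has power $1/(\lambda u(t_n))$.

## V. Performance of the Optimum RD-MUD

Let $\lambda_-=1/\max_n[G^{-1}]_{nn}$ and $\lambda_+=\lambda_{\max}(G)$.

**Theorem 1.** *Under (A1)–(A3),*

$$Q\Big(r_0\sqrt{\eta_{\lambda_+}(M)}\Big)-o(1)\ \le\ P_e^*(M)\ \le\ Q\Big(r_0\sqrt{\eta_{\lambda_-}(M)}\Big)+o(1).\tag{8}$$

*The upper bound is achieved by (2) and (5), for every value of the interfering symbols. The bounds agree when $G=I$.*

For random spreading, $\lambda_-\to1-\beta$ and $\lambda_+\to(1+\sqrt\beta)^2$. The gap leaves room for a front-end that exploits the strong eigenvectors of $G$. Our main result shows that no front-end improves on (2).

**Theorem 2.** *Assume (A1) and (A2). Let $S$ have i.i.d. $\mathcal N(0,1/L)$ entries, with $N/L\to\beta\in(0,1)$, and let $\|s_0\|\le2$ with probability tending to one. Then*

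$$P_e^*(M)-Q\Big(r_0\sqrt{\eta_{1-\beta}(M)}\Big)\to0\quad\text{in probability}.\tag{9}$$

*The receiver given by (2) and (5) is asymptotically optimal.*

The key to both converses is that the function $u$, which arises from modulo reduction, also solves an approximation problem involving $\sinh$ (Lemma 1). That problem bounds the information available through any front-end.

The next two corollaries make (7) explicit. Both assume equal gains $a_n=a$, with $\tau\triangleq a^2M/N$ fixed.

**Corollary 1.** *Assume (A1) and (A2). Let $G=I$, $\|s_0\|=1$, and $\langle s_0,s_n\rangle^2=\beta/N$ for all $n\geq1$, where $0<\beta\le1$. Then the optimum efficiency converges to*

$$1-\beta+\beta\hat J(\tau),\tag{10}$$

*where $\hat J$ is the least concave majorant of $J$.*

**Corollary 2.** *In the setting of Theorem 2, let $s_0\sim\mathcal N(0,I/L)$ be independent of $S$, and write $\eta=\eta_{1-\beta}(M)$. For each $\delta>0$ there are $\tau_0,\tau_1\in(0,\infty)$ such that the following hold with probability tending to one.*

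1. *If $\tau<\tau_0$, then $|\eta-(1-\beta)|\le\delta$.*
2. *If $\tau>\tau_1$, then $e^{-(1+\delta)(1-\beta)\tau/2}\le1-\eta\le e^{-(1-\delta)(1-\beta)\tau/2}$.*

In this setting, a small multiple of $N/a^2$ correlators is hardly better than one correlator. Letting $N\to\infty$ and then $\epsilon\to0$, the number that is necessary and sufficient for efficiency $1-\epsilon$ is

$$M=(2+o(1))\,\frac{N\ln(1/\epsilon)}{(1-\beta)\,a^2}.\tag{11}$$

Within (A1), this number depends on the activity level only through the spacing $\Delta$.

## VI. Numerical Examples

The numbers below are evaluations of the limiting formulas, not simulations. Applying the Jacobi triple product to the wrapped Gaussian density gives

$$J(t)=\frac{2\pi^2}{t}\sum_{k\ge1}(-1)^{k-1}\frac{k\,z^{k(k+1)/2}}{1-z^k},\qquad z=e^{-\pi^2/t}.$$

| $t$ | 1 | 2 | 3 | 4 | 5.5 | 8 | 10 | 15 |
|---|---|---|---|---|---|---|---|---|
| $J(t)$ | 0.001 | 0.07 | 0.25 | 0.45 | 0.68 | 0.89 | 0.95 | 0.995 |

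Numerically, $J(t)/t$ has a maximum of about $0.124$ near $t=5.5$.

Consider Corollary 1 with all interferers active at 30 dB. With $M=0.01N$ we have $\tau=10$, and the receiver recovers 95% of the efficiency lost by the decorrelator. By the capacity bound, detecting all users would need at least about $0.2N$ correlators.

With $M=0.002N$, equal sharing recovers only 7% of the loss. Aligning 36% of the interferers and nulling the rest recovers 25%.

## VII. Conclusions

Under (A1) and (A2), we have found the asymptotically minimum bit error rate of an $M$-correlator receiver for orthogonal interferers and for underloaded Gaussian spreading. The required number of correlators scales as $N/\mathrm{SNR}$, and an optimal receiver never identifies the active users.

The results concern one desired user of fixed power and require exact knowledge of the gains. They do not cover $M$ comparable to $K$, or overloaded systems. The allocation problem (7) is nonconvex, and we claim no efficient algorithm for it in general.

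## Appendix A: Preliminaries

Constants $C$ depend only on $\kappa$, $r_0$ and, where present, $\beta$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with all auxiliary parameters fixed. The deterministic arguments apply to every sequence satisfying (A1)–(A3), so their $o(1)$ terms are uniform over signatures and front-ends. Throughout, $\lambda\in[1/\kappa,\kappa]$.

We use *Schur's inequality* for entrywise products: if $A\preceq A'$ and $B\succeq0$, then $A\circ B\preceq A'\circ B$.

We also use Wick calculus [15]. For an entire function $F$ of exponential type on $\mathbb C^L$ that is real on $\mathbb R^L$, let ${:}F{:}=\mathbb E_{w'}F(w+iw')$, where $w'$ is an independent copy of $w$. A vector $x$ is identified with the linear form $\langle x,\cdot\rangle$. Then ${:}x^k{:}=\|x\|^k\mathrm{He}_k(\langle x,w\rangle/\|x\|)$, where $\mathrm{He}_k$ is the Hermite polynomial.

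Put $\langle F,F'\rangle=\mathbb E[{:}F{:}\,{:}F'{:}]$. Different degrees are orthogonal, and $\langle x^k,v^k\rangle=k!\langle x,v\rangle^k$. Let $\langle F,F'\rangle_*=\langle F(\sqrt2\,\cdot),F'(\sqrt2\,\cdot)\rangle$. For square-integrable $\vartheta(w)$ we have

$$\mathbb E[{:}e^xF{:}\ \vartheta(w)]=\mathbb E[{:}F{:}\ \vartheta(w+x)],\tag{12}$$

$$\Big\|\sum_nF_nF_n'\Big\|^2\le\sum_{n,l}\langle F_n,F_l\rangle_*\langle F_n',F_l'\rangle_* .\tag{13}$$

Identity (12) follows from ${:}e^xF{:}(w)=e^{\langle x,w\rangle-\|x\|^2/2}\,{:}F{:}(w-x)$. For (13), write $w=(w'+w'')/\sqrt2$ with $w',w''$ independent and standard. Then ${:}FF'{:}(w)$ is the conditional mean of ${:}F(\sqrt2\,\cdot){:}(w')\ {:}F'(\sqrt2\,\cdot){:}(w'')$ given $w$, and Jensen's inequality applies.

For a real polynomial $q$ with $q(0)=1$, define

$$f_q(x)=q(x)\sinh x-x=\sum_{k\ge2}f_{q,k}x^k,\qquad u_q(t)=\sum_{k\ge2}k!\,f_{q,k}^2\,t^{k-1}.$$

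**Lemma 1.** *For finite $t$, $u(t)=\inf_qu_q(t)$. The function $J$ is continuous and nondecreasing on $[0,\infty]$, with $0<J<1$ on $(0,\infty)$. Moreover, $u(t)=e^{t/2+o(t)}$ as $t\to\infty$.*

*Proof.* Work in one dimension, with coordinate $z$ and $x=\sqrt t\,z$, $t>0$. By (12), $\vartheta(w)$ is orthogonal to every ${:}z^k\sinh x{:}$ exactly when $\vartheta(w+\sqrt t)-\vartheta(w-\sqrt t)$ is orthogonal to all polynomials. This difference lies in Gaussian $L^{3/2}$, and polynomials are dense in $L^3$, so the condition says that it vanishes.

The closed span of the ${:}z^k\sinh x{:}$ is therefore the orthogonal complement of the $2\sqrt t$-periodic functions. The squared distance from $w$ to this span is $J(t)$. Polynomial multipliers with nonzero constant term are dense, so

$$J(t)=\inf_{q,c}\Big\|z-\frac{c\,q(x)\sinh x}{\sqrt t}\Big\|^2=\inf_{q,c}\big[(1-c)^2+c^2u_q(t)\big]=\inf_q\frac{u_q(t)}{1+u_q(t)} .$$

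This proves the formula and monotonicity. The choice $q=1$ gives continuity at $0$. Continuity on $(0,\infty)$ follows by dominated convergence, and $J>0$ because $\mathbb E[\xi\sin(\pi\xi/\sqrt t)]\ne0$.

Finally, $1-J(t)$ is the minimum mean-square error in estimating $\xi$ from its residue, which is positive. For $t\ge1$,

$$2t\,\varphi(\sqrt t+1)\le1-J(t)\le4\,\mathbb E[\xi^2;\,|\xi|\ge\sqrt t\,].$$

The lower bound uses the two preimages $z$ and $z-2\sqrt t$ for $z\in[\sqrt t-1,\sqrt t]$. The upper bound estimates $\xi$ by the preimage nearest to zero. These bounds give the remaining claims. ∎

**Lemma 2.** *Let $d$ minimize (6), and set $h=s_0-Sd$ and $x=S^\top h$. Then $\|d\|^2\le16\kappa$ and $\|x\|^2\le4\kappa$. For finite $\mathbf t$ we have $x_n=\lambda u(t_n)d_n$ and*

$$V_\lambda(\mathbf t)=\langle h,s_0\rangle=\|h\|^2+\sum_{t_n>0}\frac{x_n^2}{\lambda u(t_n)} .\tag{14}$$

*For all allocations, $|V_\lambda(\mathbf t)-V_\lambda(\mathbf t')|\le C\max_n|J(t_n)-J(t_n')|$.*

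*Proof.* Comparison with $d=0$ gives $\|h\|^2\le V_\lambda\le4$, which implies the norm bounds. Stationarity gives the formula for $x_n$, and hence (14).

Regard $V_\lambda$ as a function of the numbers $J_n=J(t_n)$. Then
$$\partial V_\lambda/\partial J_n=\lambda(1+u(t_n))^2d_n^2=\lambda(d_n+x_n/\lambda)^2 .$$
These derivatives sum to at most $C$. Infinite entries follow by taking limits. ∎

Since $J$ is continuous on $[0,\infty]$, each of the following changes $V_\lambda$ by a uniformly small amount:

- small additive or relative changes in the $t_n$;
- arbitrary changes among values that are at least a large number $T$;
- a small relative change in $\lambda$, as is clear from (6).

It follows that $\eta_\lambda(M)$ is uniformly stable under small relative changes in $\lambda$ and $M$. We refer to these facts as *stability*.

**Lemma 3.** *Let $X=\langle v,w\rangle+\sum_{k\ge2}\sum_jc_{jk}\,{:}v_j^k{:}$, where all quantities depend on $N$. Suppose that $\mathbb EX^2$ and the norms $\|v_j\|$ are bounded. Suppose also that the contribution of degrees above $k_0$ to $\mathbb EX^2$ tends to zero as $k_0\to\infty$, uniformly in $N$. Let $\varrho$ be the operator norm of the Gram matrix of the $v_j$. If $\varrho\max_j|c_{jk}|\to0$ for each $k$, then the Wasserstein-1 distance between $X$ and $\mathcal N(0,\mathbb EX^2)$ tends to zero.*

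*Proof.* We use [16, Theorem 6.3.1]. It gives asymptotic normality of a centered Gaussian functional when the variance of each chaos converges, the chaos tails are uniformly small in $L^2$, and the contractions of orders $1,\dots,k-1$ of each degree-$k$ kernel tend to zero. The first condition holds along subsequences, and the second is assumed.

View the kernel $\sum_jc_{jk}v_j^{\otimes k}$ as a matrix with $l$ and $k-l$ tensor factors, where $1\le l<k$. By Schur's inequality, the Gram matrices of the $v_j^{\otimes l}$ and of the $v_j^{\otimes(k-l)}$ have norm $O(\varrho)$. The kernel thus has operator norm $O(\varrho\max_j|c_{jk}|)=o(1)$. Its Frobenius norm is bounded, so its contractions tend to zero. Bounded second moments upgrade weak convergence to Wasserstein-1 convergence. ∎

## Appendix B: Upper Bound in Theorem 1

Let $\lambda=\lambda_-$. Passing to a subsequence, assume that $\eta_\lambda(M)$ converges. If the limit is zero, the sign of $y_0$ suffices, with ties broken at random. We therefore assume that it is positive.

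Fix a small $\epsilon>0$. By stability, there are $\delta>0$ and an allocation with values in a fixed finite set such that

$$\sum_n\frac{t_n}{\lambda a_n^2}\le(1-\delta)M,\qquad V\triangleq V_\lambda(\mathbf t)\ge\eta_\lambda(M)-\epsilon .$$

Take $h$ and $x$ from Lemma 2, so that $h=h_0+\sum_nx_n\hat s_n$. Users with $t_n=0$ have $x_n=0$ and join no group.

**Step 1: Weights.** Call $n$ *large* if $|x_n|>A_0/\sqrt N$ and *small* otherwise, where $A_0$ is chosen below. At most $4\kappa N/A_0^2$ users are large.

Round $a_nx_n$ toward zero to a weight $\bar c_n$. Use the values $\pm(1+\epsilon)^j$, $j\in\mathbb Z$, for large users, and multiples of $\epsilon/\sqrt M$ for small users. Then

$$\tilde h=h_0+\sum_n\bar c_n\hat s_n/a_n\quad\text{satisfies}\quad\|\tilde h-h\|\le C\epsilon .$$

Large users have $O(\log N)$ distinct weights. Small users have $O(1)$ distinct weights, each of size $O(M^{-1/2})$.

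Each group will consist of users with a common weight $c_m$, so that $\tilde h=h_0+\sum_mc_mh_m$. For any such grouping, (A3) shows that the unit vectors $h_m/\|h_m\|$ have Gram matrix at most $\kappa^2I$, and that $\sum_mc_m^2\|h_m\|^2\le C$.

**Step 2: Large users.** Choose $T$ with $u(T)\ge\epsilon^{-2}$. Split the large users of each weight into as few groups of size at most $\rho/(\kappa^2T)$ as possible. These groups have $\|h_m\|^2\le1/T$. Their number is at most $8\kappa^3TM/A_0^2+O(\log N)$, which is below $\delta M/2$ for a suitable constant $A_0$.

**Step 3: Small users.** Divide these users into $O(1)$ classes $\mathcal C$ according to $(t_n,\bar c_n)$, and write $t_{\mathcal C}$ for the common value of $t_n$. Give class $\mathcal C$

$$m_{\mathcal C}=\Big\lceil\sum_{n\in\mathcal C}\frac{t_{\mathcal C}}{\lambda a_n^2}\Big\rceil$$

groups, and assign each of its users to one of them uniformly and independently. For large $N$, the total number of correlators is at most $M$.

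Let $U$ be the user-by-group membership matrix for the small users, and let $\Gamma_{nl}=[G^{-1}]_{nl}/(a_na_l)$. Then $\|\Gamma\|\le\kappa^2/\rho$, and the Gram matrix of the corresponding $h_m$ is $U^\top\Gamma U$. For a group in class $\mathcal C$, set
$$\nu_m=\frac1{m_{\mathcal C}}\sum_{n\in\mathcal C}\Gamma_{nn}\le\frac1{t_{\mathcal C}} .$$
We claim that

$$\mathbb E\|U^\top\Gamma U-\operatorname{diag}(\nu_m)\|_F^2=O(1+M/\rho)=o(M).\tag{15}$$

The diagonal part of $\Gamma$ contributes mean $\operatorname{diag}(\nu_m)$ and total variance at most $\sum_n\Gamma_{nn}^2=O(M/\rho)$. For the off-diagonal part $\Gamma^\circ$, write $U=\bar U+\tilde U$ with $\bar U=\mathbb EU$. We have $\|\bar U\|_F^2=\sum_{\mathcal C}|\mathcal C|/m_{\mathcal C}=O(\rho)$. The rows of $\tilde U$ are independent and centered, with mean squared norm at most one. Hence

$$\|\bar U^\top\Gamma^\circ\bar U\|_F=O(1),\qquad\mathbb E\|\tilde U^\top\Gamma^\circ\bar U\|_F^2\le\|\Gamma^\circ\bar U\|_F^2=O(1/\rho),$$

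$$\mathbb E\|\tilde U^\top\Gamma^\circ\tilde U\|_F^2\le2\|\Gamma^\circ\|_F^2=O(M/\rho).$$

This proves (15). Fix an assignment that meets this bound.

For some $\epsilon_N\to0$, all but $o(M)$ of these groups satisfy $|\|h_m\|^2-\nu_m|\le\epsilon_N$. Discard the other groups and any empty ones. By Cauchy–Schwarz, the discarded groups have $\sum\|h_m\|^2=o(M)$. Since their weights satisfy $c_m^2=O(1/M)$, discarding them changes $\tilde h$ by $o(1)$.

**Step 4: Output noise.** Define $\chi_t(\xi)=\mathbb E[\xi\mid\xi\bmod2\sqrt t\,]/J(t)-\xi$. It is orthogonal to $1$ and $\xi$, and has variance $1/u(t)$. As an element of $L^2$ it is continuous in $t$ and tends to zero as $t\to\infty$. Its Hermite tails are therefore uniformly small when $t$ is bounded away from zero.

With the desired signal absent,

$$\Lambda=\langle\tilde h,w\rangle+\sum_mc_m\|h_m\|\,\chi_{\|h_m\|^{-2}}\big(w_m/\|h_m\|\big).$$

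Split the sum as $X_{\rm s}+X_{\rm l}$ according to whether the group consists of small or large users. Schur's inequality in each degree gives $\mathbb EX_{\rm l}^2\le C/u(T)\le C\epsilon^2$.

Let $\omega_{ml}$ be the correlation coefficient of $w_m$ and $w_l$, so that $\sum_{m,l}\omega_{ml}^2\le\kappa^4M$. Only Hermite degrees of at least two occur in $X_{\rm s}$. The cross terms in $\mathbb EX_{\rm s}^2$ therefore total at most

$$O(1/M)\sum_{m\ne l}|\langle h_m,h_l\rangle|\,|\omega_{ml}|=o(1),$$

by (15) and Cauchy–Schwarz. The function $\nu\mapsto\nu/u(1/\nu)$ is uniformly continuous on bounded intervals, so

$$\mathbb EX_{\rm s}^2\le\sum_m\frac{c_m^2\nu_m}{u(1/\nu_m)}+o(1)\le\sum_{t_n>0}\frac{x_n^2}{\lambda u(t_n)}+o(1).$$

By (14), the variable $\Lambda'=\langle\tilde h,w\rangle+X_{\rm s}$ has variance at most $V+C\epsilon+o(1)$. Its covariance with $\langle s_0,w\rangle$ is $\langle\tilde h,s_0\rangle\ge V-C\epsilon-o(1)$. Lemma 3, applied to linear combinations with $\varrho\le\kappa^2$ and coefficients $O(M^{-1/2})$, shows that the two variables are asymptotically jointly Gaussian.

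**Step 5: Error rate.** Adding the desired signal multiplies the density of $w$ by
$$\exp\big(r_0b_0\langle s_0,w\rangle-r_0^2\|s_0\|^2/2\big),$$
which has second moment at most $C$. Under the new law, $\Lambda'$ is therefore asymptotically Gaussian with mean $r_0b_0\langle\tilde h,s_0\rangle$ and unchanged variance. Cauchy–Schwarz gives $\mathbb E|X_{\rm l}|\le C\epsilon$ under this law. Letting $N\to\infty$ and then $\epsilon\to0$ proves the upper bound in (8). ∎

## Appendix C: Lower Bound in Theorem 1

Fix a front-end $P$, and put

$$Y=P\Big(\sum_{n\ge1}r_nb_ns_n+w\Big),\qquad\alpha_n=a_nPs_n .$$

Call a random variable *null* if its conditional mean given $Y$ is zero. The next lemma follows the method of Bobkov's shift inequalities [17].

**Lemma 4.** *Suppose that $Z-\langle Ps_0,w\rangle$ is null and that $Z$ is within Wasserstein-1 distance $\epsilon>0$ of $\mathcal N(0,v)$. Then every detector using $Py$ has error rate at least $Q(r_0(\sqrt v+C\epsilon))$.*

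*Proof.* Let $\mathcal A$ be the decision region for $+1$, and assume that the error rate $P_e$ is below $1/2$. Put $\pi(\theta)=\Pr(Y+\theta Ps_0\in\mathcal A)$ and $\Upsilon(x)=\varphi(Q^{-1}(x))$. Differentiating the noise density gives

$$\pi'(\theta)=\mathbb E\big[\langle Ps_0,w\rangle1\{Y+\theta Ps_0\in\mathcal A\}\big]=\mathbb E\big[Z\,1\{Y+\theta Ps_0\in\mathcal A\}\big]\le\sqrt v\,\Upsilon(\pi(\theta))+\epsilon .$$

The inequality holds because the integral of a Gaussian variable over an event of given probability is largest on its upper tail.

Thus the integral of $1/(\sqrt v\,\Upsilon+\epsilon)$ over $[\pi(-r_0),\pi(r_0)]$ is at most $2r_0$. This interval has length $1-2P_e$. Since $\Upsilon$ is symmetric and unimodal, replacing it by $[P_e,1-P_e]$ does not increase the integral.

The single-user bound $P_e\ge Q(2r_0)$ gives $\Upsilon\ge\varphi(2r_0)$ on the new interval. Also $\int_{P_e}^{1-P_e}dx/\Upsilon(x)=2Q^{-1}(P_e)$. Therefore $Q^{-1}(P_e)\le r_0(\sqrt v+\epsilon/\varphi(2r_0))$. ∎

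**Lemma 5.** *For deterministic functions $F_n$ as in Appendix A, there is a null variable of the form $\sum_n{:}F_n\sinh\alpha_n{:}+R$, where*

$$\mathbb ER^2\le\frac2p\sum_ne^{2\|\alpha_n\|^2}\|F_n\|_*^2 .$$

*Proof.* Take two values of $r_nb_n$ at distance $2a_n$, each of probability at least $p/2$. Let $\iota_n^-$ and $\iota_n^+$ be the indicators of the lower and upper values, divided by their probabilities. Let $Y^\circ$ be $Y$ with $r_nb_n$ replaced by the midpoint of these values. For bounded $\vartheta$, identity (12) and $P\alpha_n=\alpha_n$ give

$$\mathbb E[\iota_n^\mp\,{:}e^{\pm\alpha_n}F_n{:}\ \vartheta(Y)]=\mathbb E[{:}e^{\pm\alpha_n}F_n{:}\ \vartheta(Y^\circ\mp\alpha_n)]=\mathbb E[{:}F_n{:}\ \vartheta(Y^\circ)].$$

Hence the variable
$$\tfrac12\big(\iota_n^-\,{:}e^{\alpha_n}F_n{:}-\iota_n^+\,{:}e^{-\alpha_n}F_n{:}\big)$$
is null. Its average over $b_n$ is ${:}F_n\sinh\alpha_n{:}$. Let $R$ be the sum over $n$ of the deviations from these averages. The deviations are orthogonal because the symbols are independent. Finally, $\operatorname{Var}\iota_n^\pm\le2/p$, and (13) gives $\|e^{\pm\alpha_n}F_n\|^2\le e^{2\|\alpha_n\|^2}\|F_n\|_*^2$. ∎

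**Lemma 6.** *For each $\epsilon>0$ there are $T<\infty$, $\delta\in(0,\epsilon]$ and a finite set $\mathcal Q$ of polynomials with constant term one, depending only on $\epsilon$ and $\kappa$, with the following property for large $N$. Suppose that $\sum_nt_n/a_n^2\le(1+\delta)\lambda M$, and let $\mathcal E$ be a set of at most $\delta N$ indices. Then there are $q_n\in\mathcal Q$ and $d\in\mathbb R^N$ such that*

$$\|s_0-Sd\|^2+\lambda\sum_nd_n^2\,u_{q_n}(t_n)\le\eta_\lambda(M)+\epsilon .\tag{16}$$

*Moreover, $\|d\|^2\le16\kappa$, $\max_nd_n^2\le\sqrt M/N$, and $d_n=0$ whenever $n\in\mathcal E$ or $t_n>T$.*

*Proof.* Set $t_n'=\infty$ if $n\in\mathcal E$ or $t_n>T$. Otherwise round $t_n$ up to a multiple $t_n'$ of $\delta$. As long as the minimizer $d$ for $V_\lambda(\mathbf t')$ has a coordinate with $d_n^2>\sqrt M/N$, set that $t_n'$ to $\infty$ and minimize again.

Since $G\succeq I/\kappa$, each step raises the minimum by at least $\sqrt M/(\kappa N)$. The minimum never exceeds $4$, so there are at most $4\kappa N/\sqrt M$ steps.

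Replacing the infinite entries of the final $\mathbf t'$ by $T$ gives an allocation $\mathbf t''$ with

$$\sum_nt_n''/a_n^2\le\big[(1+\delta)\lambda+\kappa\delta+\kappa T\delta+o(1)\big]M .$$

Choose $T$ large and then $\delta$ small. Stability gives $V_\lambda(\mathbf t')\le\eta_\lambda(M)+\epsilon/2$.

For each of the finitely many possible finite values $t'$, Lemma 1 provides $q$ with $u_q(t')\le u(t')+\epsilon/(32\kappa^2)$. Let $\mathcal Q$ consist of these polynomials. Since $u_q$ is nondecreasing and $\lambda\|d\|^2\le16\kappa^2$, (16) follows. ∎

**Proof of the lower bound.** Let $\lambda=\lambda_+$ and $t_n=\|\alpha_n\|^2$. Then

$$\sum_nt_n/a_n^2=\operatorname{tr}(PSS^\top)\le\lambda M .$$

Apply Lemma 6 with $\mathcal E=\emptyset$, and then Lemma 5 with $F_n=(d_n/a_n)\,q_n(\alpha_n)$. Subtracting the resulting null variable from $\langle Ps_0,w\rangle$ leaves $Z=X-R$, where

$$X=\langle P(s_0-Sd),w\rangle-\sum_n\frac{d_n}{a_n}\,{:}f_{q_n}(\alpha_n){:}\tag{17}$$

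and $\mathbb ER^2=O(1/(p\rho))=O(M/K)=o(1)$.

The Gram matrix $A$ of the $\alpha_n$ satisfies $A\preceq\lambda\operatorname{diag}(a_n^2)$. Schur's inequality gives

$$A^{\circ k}\preceq\lambda\operatorname{diag}(a_n^2t_n^{k-1}).$$

For $k\ge2$, the degree-$k$ part of $X$ therefore has variance at most $\lambda\sum_nd_n^2\,k!\,f_{q_n,k}^2t_n^{k-1}$. Summing over degrees and using (16) gives $\mathbb EX^2\le\eta_\lambda(M)+\epsilon$.

The tails in $k$ are uniformly small, because $\mathcal Q$ is finite and $t_n\le T$ whenever $d_n\ne0$. Also

$$\|A\|\max_n|d_n|/a_n=O\big(\sqrt\rho\,M^{1/4}/\sqrt N\big)=O(M^{-1/4}).\tag{18}$$

Lemma 3 thus applies to $X$, and Lemma 4 applies to $Z$. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

We use two standard facts [18].

- The singular values of an $n\times m$ standard Gaussian matrix, $n\ge m$, lie in $[\sqrt n-\sqrt m-z,\ \sqrt n+\sqrt m+z]$ with probability at least $1-2e^{-z^2/2}$.
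- A standard Gaussian vector is at distance at least $z$ from a given set of measure at least $1/2$ with probability at most $e^{-z^2/2}$.

By the first fact, after enlarging $\kappa$, (A3) holds with probability tending to one. We work on this event. Each $L/[G^{-1}]_{nn}$ is chi-squared with $L-N+1$ degrees of freedom, so a union bound gives $\lambda_-\to\lambda\triangleq1-\beta$ in probability. Theorem 1 and stability now give the upper bound in (9).

For the lower bound, we will subtract from each $\alpha_n$ a combination of interference vectors whose nonlinear terms nearly cancel. Fix $\epsilon$, and take $T,\delta,\mathcal Q$ from Lemma 6. For a constant $T_1\ge T$ and a front-end $P$, let

$$\mathcal I=\{j:\|\alpha_j\|^2\le T_1\}.$$

Since $\sum_j\|\alpha_j\|^2\le\kappa^2N$, we have $|\mathcal I^c|\le\kappa^2N/T_1$. Define

$$B_j=1\{j\in\mathcal I\}\,\frac{\sinh\alpha_j-\alpha_j}{a_j},\qquad H_{jl}=\langle B_j,B_l\rangle_* .$$

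**Lemma 7.** *Let $T_1$ be sufficiently large in terms of $\delta,\beta,\kappa$. For each $\zeta>0$, with probability tending to one, every front-end $P$ admits an $N\times N$ matrix $D$ such that:*

1. *the rows of $D$ outside $\mathcal I$ are zero, $\|D\|\le\kappa$, and $D^\top HD\preceq\kappa^2\zeta I$;*
2. *$\|S(I-D)\|^2\le\kappa$, and at most $2\zeta M$ squared singular values of $S(I-D)$ exceed $\lambda'\triangleq(1+\delta/2)\lambda$.*

*Proof.* **Step 1: Sparse approximation.** Let $A_{jl}=\langle\alpha_j,\alpha_l\rangle$. For $j,l\in\mathcal I$,

$$|H_{jl}|=\frac{|\sinh(2A_{jl})-2A_{jl}|}{a_ja_l}\le\frac{C'|A_{jl}|^3}{\rho},\qquad\sum_lA_{jl}^2\le\|A\|A_{jj}\le\kappa^2T_1\rho,$$

where $C'$ depends only on $T_1$ and $\kappa$.

Form a symmetric matrix $H'$ from $H$ by deleting the entries with $|A_{jl}|\le\theta$ and rounding the others toward zero to multiples of $\theta^3/\rho$. Each row retains at most $\kappa^2T_1\rho/\theta^2$ nonzero entries. Each absolute row sum of $H-H'$ is at most $(C'+1)\kappa^2T_1\theta$. Choose the constant $\theta$ so that $\|H-H'\|\le\zeta/2$.

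Each column $k_j$ of $H'$ has $O(\rho)$ nonzero entries, drawn from a deterministic set of $O(1)$ values of size $O(1/\rho)$. Thus $\|k_j\|^2=O(1/\rho)$, and $k_j$ belongs to a deterministic list of $e^{O(\rho\log N)}$ vectors.

**Step 2: A small family of subspaces.** We sample columns in the manner of [19]. For $m$ independent uniform indices $j_1,\dots,j_m$,

$$\mathbb E\Big\|H'^2-\frac Nm\sum_ik_{j_i}k_{j_i}^\top\Big\|_F^2\le\frac{N^2}m\max_j\|k_j\|^4=O(M^2/m).$$

Fix a sample that meets this bound. Let $W_0$ be the span of the sampled columns and the coordinate vectors indexed by $\mathcal I^c$. If $\Pi$ projects onto $W_0^\perp$, then $\|\Pi H'^2\Pi\|_F^2=O(M^2/m)$.

Take $m$ to be a sufficiently large constant multiple of $M$. Then at most $\zeta M$ eigenvalues of $\Pi H'^2\Pi$ exceed $\zeta^2/4$. Adjoin their eigenvectors to $W_0$ to obtain $W$. For $v\in W^\perp$ we have $\|H'v\|\le\zeta\|v\|/2$, and hence

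$$v^\top Hv\le\zeta\|v\|^2.\tag{19}$$

Whatever $S$ and $P$ are, $W_0$ belongs to a deterministic family of $2^Ne^{O(m\rho\log N)}=e^{O(N\log N)}$ subspaces. Each has dimension at most $\kappa^2N/T_1+O(M)$.

**Step 3: Union bound.** Fix $W_0$ in this family, with dimension $m_0$. In this step we use the unconditioned law of $S$. Let $\Pi_0$ project $\mathbb R^L$ onto $(SW_0^\perp)^\perp$. The restrictions of $S$ to $W_0$ and $W_0^\perp$ are independent. The nonzero singular values of $\Pi_0S$ are therefore distributed as those of an $(L-N+m_0)\times m_0$ matrix with i.i.d. $\mathcal N(0,1/L)$ entries.

For large $T_1$ and $N$, this matrix has squared norm at most $(1+\delta/4)\lambda$ with probability at least $1/2$. A matrix with more than $\zeta M$ squared singular values above $\lambda'$ is at Frobenius distance at least $c\sqrt M$ from that set, where $c=c(\delta,\zeta,\beta)>0$. This has probability at most $e^{-c^2ML/2}$. Since $M/\log N\to\infty$, with probability tending to one it occurs for no $W_0$ in the family.

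**Step 4: The matrix $D$.** Let $Dv$ be the vector $v'\in W^\perp$ that minimizes $\|S(v-v')\|$. Then $\|SDv\|\le\|Sv\|$, so $\|D\|\le\kappa$. Vectors in $W^\perp$ vanish outside $\mathcal I$, and (19) completes the first claim.

Also $S(I-D)=\Pi_1S$, where $\Pi_1$ projects onto $(SW^\perp)^\perp$. The difference $\Pi_1-\Pi_0$ has rank at most $\zeta M$, so Step 3 gives the second claim. ∎

**Proof of the lower bound.** Fix $T_1\ge\max\{T,2\kappa^2/\delta\}$ as in Lemma 7. Below, $C_1$ denotes constants that may depend on $T_1$ and $\mathcal Q$ but not on $\zeta$. Given $P$ and $D$, put

$$\tilde\alpha_n=\alpha_n-a_n\sum_jD_{jn}\frac{\alpha_j}{a_j},\qquad t_n=\|\tilde\alpha_n\|^2 .$$

The vectors $\tilde\alpha_n/a_n$ are the columns of $PS(I-D)$. Their Gram matrix has rank at most $M$, norm at most $\kappa$, and at most $2\zeta M$ eigenvalues above $\lambda'$. For small $\zeta$, it follows that

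$$\sum_nt_n/a_n^2\le(\lambda'+2\kappa\zeta)M\le(1+\delta)\lambda M .$$

It also follows that the Gram matrix $\tilde A$ of the $\tilde\alpha_n$ satisfies

$$\tilde A\preceq\kappa\operatorname{diag}(a_n^2),\qquad\tilde A\preceq\lambda'\operatorname{diag}(a_n^2)+\Omega,$$

for some $\Omega\succeq0$ with $\operatorname{tr}\Omega\le2\kappa^2\zeta N$. Two applications of Schur's inequality give, for $k\ge2$,

$$\tilde A^{\circ k}\preceq\operatorname{diag}\big(\lambda'a_n^2t_n^{k-1}+\kappa a_n^2\Omega_{nn}t_n^{k-2}\big).\tag{20}$$

The set $\mathcal E=\mathcal I^c\cup\{n:\Omega_{nn}>\sqrt\zeta\}$ has at most $\delta N$ elements for small $\zeta$. Take $d$ and $q_n$ from Lemma 6, and define

$$\tilde X=\langle P(s_0-Sd),w\rangle-\sum_n\frac{d_n}{a_n}\,{:}f_{q_n}(\tilde\alpha_n){:}\,.$$

By (16) and (20),

$$\mathbb E\tilde X^2\le(1+\delta/2)(\eta_\lambda(M)+\epsilon)+C_1\sqrt\zeta .\tag{21}$$

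Lemma 3 applies to $\tilde X$, by the same tail bound and the same estimate (18) as before.

It remains to show that $\langle Ps_0,w\rangle-\tilde X$ is close to a null variable. Define the entire functions

$$\Theta_n=q_n(\tilde\alpha_n)\,\frac{\sinh\alpha_n-\sinh\tilde\alpha_n}{\alpha_n-\tilde\alpha_n}-1,\qquad\Xi_j=\sum_nD_{jn}d_n\Theta_n .$$

The quotient equals $\int_0^1\cosh(z\alpha_n+(1-z)\tilde\alpha_n)\,dz$. When $d_n\ne0$, both vectors have squared norm at most $T_1$, so $\|\Theta_n\|_*\le C_1$. By construction,

$$q_n(\tilde\alpha_n)\sinh\alpha_n=\alpha_n+f_{q_n}(\tilde\alpha_n)+(\alpha_n-\tilde\alpha_n)\Theta_n,$$

$$\sum_n\frac{d_n}{a_n}(\alpha_n-\tilde\alpha_n)\Theta_n=\sum_j\frac{\alpha_j}{a_j}\,\Xi_j .$$

Set $F_j=(d_jq_j(\tilde\alpha_j)-\Xi_j)/a_j$, which vanishes outside $\mathcal I$. The two identities give

$$\sum_jF_j\sinh\alpha_j=PSd+\sum_n\frac{d_n}{a_n}f_{q_n}(\tilde\alpha_n)-\sum_jB_j\Xi_j .$$

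By (13) and Lemma 7, the last term satisfies

$$\Big\|\sum_jB_j\Xi_j\Big\|^2\le\sum_{n,l}[D^\top HD]_{nl}\,d_nd_l\langle\Theta_n,\Theta_l\rangle_*\le\kappa^2\zeta\sum_nd_n^2\|\Theta_n\|_*^2\le C_1\zeta .$$

Also $\sum_j\|\Xi_j\|_*^2\le\|D\|^2\sum_nd_n^2\|\Theta_n\|_*^2\le C_1$. The remainder in Lemma 5 therefore has $\mathbb ER^2=O(M/K)=o(1)$.

Subtracting the null variable of Lemma 5 from $\langle Ps_0,w\rangle$ leaves a variable $Z$ within $L^2$ distance $C_1\sqrt\zeta+o(1)$ of $\tilde X$. Apply Lemma 4 with the variance bound (21). On the event of Lemma 7, all estimates are uniform in $S$, $s_0$ and $P$. Letting $N\to\infty$, then $\zeta\to0$, and finally $\epsilon\to0$ proves (9). ∎

## Appendix E: Proofs of the Corollaries

Write $g=S^\top s_0$. Minimizing (6) gives

$$V_\lambda(\mathbf t)=\|s_0\|^2-g^\top\big(G+\lambda\operatorname{diag}(u(t_n))\big)^{-1}g .\tag{22}$$

**Corollary 1.** Here $\lambda_\pm=1$, and (22) equals $1-\beta+\frac\beta N\sum_nJ(t_n)$. The constraint is $\frac1N\sum_nt_n\le\tau$. Jensen's inequality bounds the average of the $J(t_n)$ by $\hat J(\tau)$. Allocations with two values approach this bound as $N\to\infty$. Theorem 1 completes the proof. ∎

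**Corollary 2.** Let $\lambda=1-\beta$. The following statements hold with probability tending to one.

We have $\|s_0\|^2=1+o(1)$ and $V_\lambda(\mathbf t)\ge V_\lambda(\mathbf 0)=1-\beta+o(1)$. Given $S$, the vector $\gamma=G^{-1}g$ is Gaussian with covariance $G^{-1}/L$. Gaussian concentration for $\|\gamma\|_4$ gives $\sum_n\gamma_n^4\le C/N$.

Any feasible allocation has at most $\sqrt\tau N$ entries above $\sqrt\tau$. In (6), take $d_n=0$ at those indices and $d_n=\gamma_n$ elsewhere. Cauchy–Schwarz yields

$$V_\lambda(\mathbf t)\le V_\lambda(\mathbf 0)+C\tau^{1/4}+Cu(\sqrt\tau).$$

This proves the first claim.

For the second, the uniform allocation $t_n=\lambda\tau$ and (22) give $1-\eta\le C/u(\lambda\tau)+o(1)$. Conversely, fix $\delta'\in(0,\delta)$. In any feasible allocation, at least a fraction $\delta'/(1+\delta')$ of the entries are at most $(1+\delta')\lambda\tau$.

Given $s_0$, the $g_n$ are i.i.d. $\mathcal N(0,\|s_0\|^2/L)$. Every index set of that size therefore has $\sum g_n^2\ge c$, for some $c=c(\delta',\beta)>0$. Using $G\preceq\kappa I$ in (22), we obtain

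$$1-\eta\ge\frac{c}{\kappa+u((1+\delta')\lambda\tau)}-o(1).$$

The second claim now follows from $u(t)=e^{t/2+o(t)}$. ∎
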